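# Stochastic convex programming: a necessary and sufficient constraint qualification for integrable multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible two-stage stochastic convex programs with finite-dimensional decisions and essentially bounded recourse. Rockafellar and Wets proved that the basic dual problem, whose multipliers are integrable functions, attains the primal value under strict feasibility and a form of relatively complete recourse. We remove both hypotheses and determine exactly which constraint systems have this property for every admissible cost. The criterion tests the individual scenarios along rational arcs of first-stage decisions. For linear constraints with bounded decisions and complete recourse, it says that certain limits of Hoffman constants are essentially bounded. Examples show that these arcs cannot be replaced by points, or by arcs lying in hyperplanes.

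## 1. Introduction

We work in the model of Rockafellar and Wets [1]. The data are nonempty closed convex sets $C_1\subset R^n$ and $C_2\subset R^p$, a probability space $(S,\Sigma,\sigma)$ with expectation $E$, and finite convex functions $f_{1i}$ on $R^n$ ($0\le i\le m_1$) and $f_{2i}(s,\cdot,\cdot)$ on $R^n\times R^p$ ($0\le i\le m_2$). For fixed $(x,z)$, the function $f_{2i}(\cdot,x,z)$ is measurable, integrable if $i=0$, and bounded if $i\ge1$. Any pair $(f_{10},f_{20})$ of this kind is an *admissible cost*. We take $\sigma$ to be complete, which involves no loss of generality.

Let $\mathcal Z$ consist of the $z\in\mathcal L^\infty_p$ with values in $C_2$ almost surely, and let $X_0=C_1\times\mathcal Z$. Problem P is to minimize
$$F(x,z)=f_{10}(x)+Ef_{20}(s,x,z(s)) \tag{1.1}$$
over the $(x,z)\in X_0$ that satisfy
$$f_{1i}(x)\le0\quad(1\le i\le m_1),\qquad f_{2i}(s,x,z(s))\le0\ \text{ a.s.}\quad(1\le i\le m_2). \tag{1.2}$$
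For $y$ in the nonnegative cone $Y_0$ of $R^{m_1}\times\mathcal L^1_{m_2}$, put
$$L(x,z,y)=F(x,z)+\sum_{i\ge1}y_{1i}f_{1i}(x)+E\sum_{i\ge1}y_{2i}(s)f_{2i}(s,x,z(s)). \tag{1.3}$$
The basic dual problem D is to maximize $\inf_{X_0}L(\cdot,\cdot,y)$ over $Y_0$. We call the constraints *qualified* if $\inf\mathrm P=\max\mathrm D$ for every admissible cost. In that case the solutions of P are precisely the primal components of the saddle points of $L$.

Let $K_1$ be the set of $x\in C_1$ satisfying the first-stage inequalities. Let $K_2$ be the set of $x$ for which some $z\in\mathcal Z$ satisfies the second-stage inequalities. The larger set $K_2^\circ$ is obtained by asking only that each $f_{2i}(\cdot,x,z(\cdot))$ be *singularly nonpositive*: for every $\varepsilon>0$, it is almost surely at most $\varepsilon$ outside finitely many atoms. The constraints are *strictly feasible* if (1.2) can be met with some $-\varepsilon<0$ on the right. The main theorem of [1] states that the constraints are qualified if they are strictly feasible and $\operatorname{ri}K_1\subset K_2^\circ$.

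Neither hypothesis is necessary, and the first excludes even a single equation in the recourse problem. Our aim is to find the exact condition. Throughout, we assume only that the convex set $K=K_1\cap K_2$ is nonempty. We write $U=\operatorname{ri}K$, $G=\operatorname{aff}K$, and
$$r_1(x)=\max_{i\ge1}f_{1i}(x)^+,\qquad r_2(s,x,z)=\max_{i\ge1}f_{2i}(s,x,z)^+,$$
$$\Gamma(s,x)=\{z\in C_2\mid r_2(s,x,z)=0\},$$
with empty maxima equal to $0$. The space of affine functions on $G$ is denoted by $\operatorname{Aff}(G)$ and carries a fixed norm.

An *arc* is a map $\tau\mapsto\xi(\tau)\in R^n$ with rational functions as components, considered for small $\tau>0$. Constant arcs are allowed. If $a$ is affine, then $a(\xi(\tau))$ has a constant sign for small $\tau$. We write $a\succ0$ when this sign is positive, and define $a\succ a'$ and $a\succeq a'$ accordingly. An arc *spans* $G$ if it lies in $G$ and in no smaller affine set. In that case $\succeq$ is a total order on $\operatorname{Aff}(G)$.

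Our first condition concerns arcs that are separated from $K$. Consider the following cones in $\operatorname{Aff}(R^n)$:
$$N=\{a\mid a\le0\text{ on }K\},$$
$$M_1=\{a\mid a\le\lambda r_1\text{ on }C_1\text{ for some }\lambda\ge0\},$$
$$M(s)=\{a\mid a(x)\le\lambda r_2(s,x,z)\text{ on }R^n\times C_2\text{ for some }\lambda\ge0\}.$$

**(A)** *For each arc along which some member of $N$ is $\succ0$, either $M_1$ has a member $\succ0$, or $M(s)$ has one with positive probability.*

The second condition concerns the *inner* arcs, those that span $G$ and along which no member of $N$ is $\succ0$. Every arc that lies in $K$ and spans $G$ is inner. A *cut* for scenario $s$ is a pair $(a,v)\in\operatorname{Aff}(G)\times R^p$ such that $a(x)\le v\cdot z$ whenever $x\in U$ and $z\in\Gamma(s,x)$. Its *price* is
$$\pi(s,a,v)=\min\{\lambda\ge0\mid a(x)-v\cdot z\le\lambda r_2(s,x,z)\text{ on }U\times C_2\}, \tag{1.4}$$
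or $+\infty$ if no such $\lambda$ exists. The cut is *tight* along an inner arc if $a\succeq a'$ for every cut $(a',v)$ with the same $s$ and $v$.

**(B)** *For each inner arc:*

*(i) for almost every $s$, all tight cuts have finite price;*

*(ii) there are a number $\kappa$ and a finite, possibly empty, union $T$ of atoms such that, for almost every $s\notin T$, all tight cuts satisfy $\pi(s,a,v)\le\kappa(\|a\|+|v|)$.*

The number $\kappa$, the set $T$ and the null sets may depend on the arc.

**THEOREM 1.** *A feasible system of constraints is qualified if and only if* (A) *and* (B) *hold.*

No boundedness of $C_1$ or $C_2$ is assumed, and the infimum in P need not be attained. When it is attained, fewer arcs are involved.

**THEOREM 2.** *Let $\bar x\in K$. If* (A) *and* (B) *hold for the arcs converging to $\bar x$, then $\inf\mathrm P=\max\mathrm D$ for every admissible cost for which* P *has a solution with first component $\bar x$. If $C_2$ is bounded, the converse is also true.*

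These theorems are proved in §§2 and 3. In §4 we derive from Theorem 1 a sufficient condition that contains [1, Thm. 1] and admits equations. We also give the criterion an explicit form for linear constraints.

The theorem of [1] has been extended in several directions. Rockafellar and Wets [2] treated many stages, and Geiersbach and Wollner [3] treated decisions in Banach spaces. Both works keep strict feasibility and a recourse condition. The most general result of this type known to us is due to Pennanen and Perkkiö [4]. They allow equations and unbounded strategies, assuming that the cone generated by the feasible perturbations is a closed subspace and that a generalized recourse condition holds. For problems that need not be convex, Outrata and Römisch [5] derive optimality conditions in $\mathcal L^p$ spaces, and Dentcheva and Ruszczyński [6] obtain multipliers from uniform error bounds for the recourse constraints. Mordukhovich and Pérez-Aros [7] estimate normal cones to essential intersections of random sets, a question related to (A).

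The hypotheses in these papers are sufficient conditions. Many of the papers treat more general models than ours, but within the model of [1], every hypothesis that makes the constraints qualified must imply (A) and (B).

Abstract necessary and sufficient conditions for duality under all costs are known as Farkas–Minkowski conditions [8], [9]. Here they amount to asking that every valid linear inequality on $R^n\times\mathcal L^\infty_p$ have multipliers. Lemma 3 is this known reduction, and it is our starting point. The new step is to decide that infinite-dimensional condition by finite-dimensional tests in the separate scenarios. For this we borrow Olech's description of the extreme points of a set-valued integral by lexicographic orders [10].

## 2. Arcs and induced feasibility

We use three standard facts.

*Selection.* The projection on $S$ of a set in $\Sigma\otimes\mathcal B(R^k)$ is measurable, and the set has a measurable selection over that projection [11, Thms. III.22, III.23].

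*Interchange.* For a normal integrand $\varphi$, one has $\inf_{z\in\mathcal L^\infty_p}E\varphi(s,z(s))=E\inf_z\varphi(s,z)$, provided that the left side is not $+\infty$ [12, Thm. 14.60].

*Sandwich.* Suppose that a finite continuous convex function $\varphi$ on a normed space majorizes a finite concave function $\psi$ on a nonempty convex set $C$. By the separation theorem, some continuous affine function is $\le\varphi$ everywhere and $\ge\psi$ on $C$.

Let $G'\subset R^n$ be an affine set, and let $\delta_x$ denote evaluation at $x$. A finite list $e=(e_0,\dots,e_k)$ of linear functionals on $\operatorname{Aff}(G')$ defines a lexicographic relation: $a>_e0$ if some $e_j(a)$ is nonzero and the first such number is positive.

**LEMMA 1.** (a) *The relation $\succ$ of an arc in $G'$ is defined by a list. Conversely, a list with $1>_e0$ defines the relation of an arc in $G'$. This arc can be taken to converge to $\bar x$ if $e_0=\delta_{\bar x}$.*

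(b) *If $Z\subset\operatorname{Aff}(G')$ is convex and $0\notin Z$, there is a list with $c>_e0$ for all $c\in Z$. Any nonzero functional that is nonnegative on $Z$ can serve as $e_0$.*

(c) *If $s\mapsto a_s$ is integrable and $a_s\succeq0$ almost surely, then $Ea_s\succeq0$. If also $a_s\succ0$ with positive probability, then $Ea_s\succ0$.*

*Proof.* (a) The Laurent coefficients of $a(\xi(\tau))$ at $\tau=0$ are linear functionals of $a$. Deleting those that are linear combinations of earlier ones leaves the required finite list.

Conversely, put $e(\tau)=\sum\tau^je_j$. For small $\tau$, the sign of $e(\tau)(a)$ is the lexicographic sign of $a$. In particular $e(\tau)(1)>0$. The functional $e(\tau)/e(\tau)(1)$ takes the value $1$ at the constant function $1$, so it is evaluation at a point $\xi(\tau)\in G'$. This point is rational in $\tau$, and it tends to $\bar x$ if $e_0=\delta_{\bar x}$.

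(b) Choose $e_0\ne0$ nonnegative on $Z$. Repeat the step for $Z\cap\ker e_0$ inside $\ker e_0$, and continue until the intersection is empty. Extend the functionals obtained to the whole space.

(c) Take a list for the arc. If some $e_j(a_s)$ is not almost surely zero, the first such function is almost surely nonnegative and has positive expectation. ∎

The next lemma is a form of Strassen's decomposition theorem [13]. We prove it because the set on which it is needed is only relatively open.

**LEMMA 2.** *Let $O\subset R^n$ be nonempty, convex and relatively open. Let $q(s,\cdot)$ be finite and convex on $O$ for almost every $s$, and let $q(\cdot,x)$ be integrable for each $x\in O$. Then every affine $a\le Eq$ on $O$ has the form $Ea_s$, where $s\mapsto a_s\in\operatorname{Aff}(\operatorname{aff}O)$ is integrable and, almost surely, $a_s\le q(s,\cdot)$ on $O$.*

*Proof.* Let $W$ be the set of all such expectations. It is convex, and it is stable under addition of affine functions that are nonpositive on $O$. Fix $x\in O$. A measurable selection of subgradients of $q(s,\cdot)$ at $x$, relative to $\operatorname{aff}O$, is integrable, because its coordinates lie between difference quotients of $q$. Hence
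$$\max_{c\in W}c(x)=Eq(s,x)\qquad(x\in O). \tag{2.1}$$

We show that $W$ is closed. Suppose that $Ea_s^k\to c$, with each $a^k_s$ as in the statement. At the points of an affine basis chosen in $O$, the values of $a^k_s$ have integrable upper bounds and convergent expectations. The sequence is therefore bounded in $\mathcal L^1$. By Komlós's theorem [14], the Cesàro means of a subsequence converge almost surely to an integrable $a_s$, which is again a minorant of $q(s,\cdot)$. Fatou's lemma gives $c\le Ea_s$ on $O$. Thus $c\in W$.

If $a\notin W$, some functional $e$ has $e(a)>\sup_We$. It is nonpositive on the affine functions that are nonpositive on $O$. By the bipolar theorem, it lies in the closure of the open convex cone $\{t\delta_x\mid t>0,\ x\in O\}$. Fix $u\in O$. For $\eta>0$, the functional $e+\eta\delta_u$ belongs to this cone. For small $\eta$ it still separates $a$ strictly from $W$, since $\sup_W\delta_u$ is finite. By (2.1), we get $a(x)>Eq(s,x)$ for some $x\in O$, a contradiction. ∎

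Call $(a,v)\in\operatorname{Aff}(R^n)\times\mathcal L^1_p$ *valid* if $a(x)\le E\,v\cdot z$ for all feasible $(x,z)$. A *certificate* for $(a,v)$ consists of $\lambda_1\ge0$ and a nonnegative $\lambda\in\mathcal L^1$ such that
$$a(x)-E\,v\cdot z\le\lambda_1r_1(x)+E\lambda(s)r_2(s,x,z(s))\quad\text{on }X_0. \tag{2.2}$$
The pairs with certificates form a convex cone. A certificate for $b\in N$ means one for $(b,0)$.

**LEMMA 3.** *The constraints are qualified if and only if every valid pair has a certificate.*

*Proof.* If $(a,v)$ is valid, the cost $-a(x)+E\,v\cdot z$ has a nonnegative infimum. A dual solution $y$ with that value gives (2.2), with $\lambda_1=\sum y_{1i}$ and $\lambda=\sum y_{2i}$.

Conversely, take an admissible cost and put $\alpha=\inf\mathrm P$. If $\alpha=-\infty$, weak duality suffices, so let $\alpha$ be finite. On a cube, $f_{20}(s,\cdot,\cdot)$ is bounded above by its largest value at a vertex. Thus $F$ is bounded above on bounded sets and is continuous. The sandwich gives a continuous affine $\ell\le F$ with $\ell\ge\alpha$ on the feasible set.

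Let $\mu$ be the linear part of $\ell$ in $z$. For $u\in R^p$, $t\in R$ and measurable $A_k\downarrow\emptyset$,
$$\ell(0,0)+t\mu(u1_{A_k})\le F(0,tu1_{A_k})\to F(0,0).$$
Since $t$ is arbitrary, $\mu(u1_{A_k})\to0$. By the Radon–Nikodym theorem, $\mu$ is represented by some $v\in\mathcal L^1_p$. Hence
$$\ell(x,z)=\alpha-a(x)+E\,v\cdot z \tag{2.3}$$
for a valid pair $(a,v)$.

A certificate for this pair gives $F+\lambda_1r_1+E\lambda r_2\ge\alpha$ on $X_0$. The left side is the maximum of $L$ over
$$\Big\{y\in Y_0\ \Big|\ \sum y_{1i}\le\lambda_1,\ \ \sum y_{2i}\le\lambda\text{ a.s.}\Big\}.$$
This set is convex and weakly compact. The function $L$ is affine and weakly continuous in $y$, and convex in $(x,z)$. Fan's minimax theorem [15] therefore supplies a $y$ in this set with $\inf_{X_0}L\ge\alpha$. ∎

**THEOREM 3.** *Condition* (A) *holds if and only if every $b\in N$ has a certificate. For $\bar x\in K$, it holds for the arcs converging to $\bar x$ if and only if every $b\in N$ with $b(\bar x)=0$ has a certificate.*

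*Proof.* Suppose that $b\in N$ has a certificate and that $b\succ0$ along an arc. The function $h(s,x)=\inf_{z\in C_2}r_2(s,x,z)$ is finite and convex in $x$, and bounded in $s$. By interchange, $b-\lambda_1r_1\le E\lambda h$ on $C_1$. The sandwich and Lemma 2 give
$$b=a^1+Ea_s,\qquad a^1\in M_1,\qquad a_s\in M(s)\text{ a.s.}$$
By Lemma 1(c), either $a^1\succ0$ or $a_s\succ0$ with positive probability. If the arc converges to $\bar x\in K$, then $b\succ0$ forces $b(\bar x)=0$. This proves both "if" assertions.

Now let $Z$ be the convex cone of functions with certificates, so that $-1\in M_1\subset Z\subset N$. Suppose that $b\in N\setminus Z$. The convex set $\{tb-c\mid t>0,\ c\in Z\}$ does not contain $0$, so it is positive for some list. If $b(\bar x)=0$, the list can begin with $\delta_{\bar x}$.

Taking $c=0$ shows that $b$ is positive. Truncate the list after the first functional that does not vanish at $b$. No $c\in Z$ is positive for the truncated list, since otherwise $tb-c$ would be negative for small $t$. Next append evaluation at a point of $K$, which is nonpositive on $Z$. For the resulting list, $b$ is positive, no member of $Z$ is positive, and the constant $1$ is positive. Lemma 1(a) gives an arc with
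$$b\succ0,\qquad c\preceq0\quad\text{for all }c\in Z. \tag{2.4}$$
It converges to $\bar x$ if the list begins with $\delta_{\bar x}$.

We claim that (A) fails for this arc. By (2.4), $M_1$ has no positive member. The triples $(s,a,\lambda)$ with $a\succ0$, $\lambda\ge0$ and $a\le\lambda r_2(s,\cdot,\cdot)$ on $R^n\times C_2$ form a measurable set, since the inequality can be tested on a countable dense subset. Suppose that its projection has positive probability. Choose a selection $(a_s,\lambda(s))$, keep it on a set of positive probability where it is bounded, and set it equal to zero elsewhere. Then $Ea_s\in Z$, while $Ea_s\succ0$ by Lemma 1(c). This contradicts (2.4). ∎

## 3. Tight cuts and dual attainment

We first settle the measurability questions. Let $\{x_j\}$ be a countable dense subset of $U$. Its convex hull is $U$. After deleting a null set, we can therefore assume that $\Gamma(s,x)\ne\emptyset$ for all $s$ and all $x\in U$. Put
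$$Q(s,x,v)=\inf\{v\cdot z\mid z\in\Gamma(s,x)\}. \tag{3.1}$$
As a function of $x\in U$, this is either finite, convex and continuous, or identically $-\infty$. For fixed $x$ it is measurable in $(s,v)$, since the infimum can be taken over a countable dense family of measurable selections of $\Gamma(\cdot,x)$.

The pair $(a,v)$ is a cut exactly when $a(x_j)\le Q(s,x_j,v)$ for all $j$. Hence the cuts form a measurable set of triples $(s,a,v)$. The price is jointly measurable, because (1.4) can also be tested on a countable dense set.

For a fixed inner arc, the tight cuts form a measurable set as well. Indeed, $\{b\mid b\succ0\}$ is a countable union of compact sets $B$, by Lemma 1(a). By compactness, $(a+b,v)$ is a cut for some $b\in B$ exactly when
$$\min_{b\in B}\ \max_{j\le k}\,[a(x_j)+b(x_j)-Q(s,x_j,v)]\le0\quad\text{for every }k,$$
and this is a measurable condition.

For $v\in\mathcal L^1_p$, let $V(v)$ be the set of $a\in\operatorname{Aff}(G)$ such that $a(x)\le E\,v\cdot z$ for all feasible $(x,z)$.

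**LEMMA 4.** *The set $V(v)$ consists of the expectations $Ea_s$ of the integrable maps $s\mapsto a_s$ for which $(a_s,v(s))$ is almost surely a cut.*

*Proof.* Such an expectation satisfies the defining inequality at the feasible pairs with $x\in U$. Any other feasible pair is the limit of its convex combinations with one of these, so it satisfies the inequality too.

Conversely, let $a\in V(v)$. For $x\in U$, interchange gives $a(x)\le EQ(s,x,v(s))$. The integrand has an integrable upper bound, because $x\in K_2$. It is therefore integrable, and Lemma 2 applies. ∎

**THEOREM 4.** *Condition* (B) *holds for a given inner arc if and only if $\pi(s,a_s,v(s))$ is integrable for every integrable selection $(a_s,v(s))$ of tight cuts.*

*Proof.* Under (B), the price of such a selection has an integrable bound outside $T$. On each of the finitely many atoms in $T$, it is finite and almost surely constant. Hence it is integrable.

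For the converse, observe that $(0,0)$ is tight in every scenario. Indeed, a cut $(a,0)$ has $a\le0$ on $K$, and so $a\preceq0$. Positive multiples of tight cuts are tight, and the price is positively homogeneous.

If (i) fails, we can select, on a set of positive probability, tight cuts with $\|a\|+|v|\le1$ and infinite price. Extending by zero gives an integrable selection whose price is not integrable.

Suppose that (ii) fails. Let $B_k$ be the measurable set of scenarios that have a tight cut with $\|a\|+|v|\le1$ and price greater than $k$. No $B_k$ is, up to a null set, a finite union of atoms. Thus each $B_k$ has subsets of arbitrarily small positive probability. Choose $A_k\subset B_k$ with $0<\sigma(A_{k+1})\le\sigma(A_k)/3$. The sets
$$S_k=A_k\setminus\bigcup_{j>k}A_j$$
are disjoint and have positive probability. On $S_k$, select a cut as in the definition of $B_k$ and multiply it by $1/(k^2\sigma(S_k))$. Use $(0,0)$ elsewhere. This selection is integrable, but its expected price is at least $\sum1/k=\infty$. ∎

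*Proof of Theorem 1. Necessity.* Suppose that the constraints are qualified. Lemma 3 and Theorem 3 give (A).

Fix an inner arc and an integrable selection $(a_s,v(s))$ of tight cuts. By Lemma 4, any affine extension $a$ of $Ea_s$ to $R^n$ makes $(a,v)$ valid. Let $(\lambda_1,\lambda)$ be a certificate, and put
$$q(s,x)=\inf_{z\in C_2}\{v(s)\cdot z+\lambda(s)r_2(s,x,z)\}.$$
Since $r_1=0$ on $U$, interchange gives $a\le Eq$ there. Thus $q(\cdot,x)$ is integrable for $x\in U$, and the convex function $q(s,\cdot)$, which never equals $+\infty$, is almost surely finite.

By Lemma 2, $Ea_s=Ea'_s$ for some integrable $a'_s\le q(s,\cdot)$ on $U$. The pair $(a'_s,v(s))$ is a cut of price at most $\lambda(s)$. Tightness gives $a_s\succeq a'_s$. As the order is total and the expectations agree, Lemma 1(c) forces $a_s=a'_s$ almost surely. Therefore $\pi(s,a_s,v(s))\le\lambda(s)$, and Theorem 4 gives (B).

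*Sufficiency.* Assume (A) and (B), and let $(a,v)$ be valid. The set $V(v)$ is nonempty, closed and convex. Its recession cone is
$$N_G=\{b\in\operatorname{Aff}(G)\mid b\le0\text{ on }K\},$$
which contains no line, because $G=\operatorname{aff}K$. A closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points [16, Thm. 18.5]. Thus
$$a|_G=\sum_{j=1}^k\theta_ja^j+b,\qquad\theta_j>0,\quad\sum\theta_j=1,\quad b\in N_G, \tag{3.2}$$
where the $a^j$ are extreme points of $V(v)$.

Fix $j$. The set $V(v)\setminus\{a^j\}$ is convex. By Lemma 1(b), there is a list for which $a^j$ is greater than every other member of $V(v)$. Lengthen the list until it spans the dual of $\operatorname{Aff}(G)$. Since $a^j+N_G\subset V(v)$, every nonzero member of $N_G$ is negative, including $-1$. By Lemma 1(a), the list defines an inner arc, and $a^j$ is the greatest member of $V(v)$ along this arc.

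Write $a^j=Ea^j_s$ as in Lemma 4. The cuts $(a^j_s,v(s))$ are almost surely tight. Otherwise we could select cuts $(a'_s,v(s))$ with $a'_s\succ a^j_s$ on a set of positive probability, and shrink that set until $a'_s$ is bounded on it. Substituting them would produce a member of $V(v)$ greater than $a^j$.

By Theorem 4, the prices $\lambda^j(s)=\pi(s,a^j_s,v(s))$ are integrable. Put $\lambda=\sum\theta_j\lambda^j$ and
$$\Phi(x)=\inf_{z\in\mathcal Z}E[v(s)\cdot z(s)+\lambda(s)r_2(s,x,z(s))].$$
From (1.4) and (3.2) we get $a\le\Phi$ on $U$. The function $\Phi$ is convex on $R^n$, never $+\infty$, and finite on $U$. It is consequently finite everywhere. The sandwich gives an affine $a'$ with
$$a\le a'\text{ on }U,\qquad a'\le\Phi\text{ on }R^n. \tag{3.3}$$
The pair $(a',v)$ has the certificate $(0,\lambda)$. The function $a-a'$ belongs to $N$ and has a certificate by Theorem 3. Adding the two gives a certificate for $(a,v)$, and Lemma 3 completes the proof. ∎

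*Proof of Theorem 2.* Let $(\bar x,\bar z)$ solve P. As in Lemma 3, it suffices to certify the pair $(a,v)$ in (2.3). Since $\alpha\le\ell(\bar x,\bar z)\le F(\bar x,\bar z)=\alpha$, we have $a(\bar x)=E\,v\cdot\bar z$. Thus $a|_G$ maximizes $\delta_{\bar x}$ over $V(v)$, and so does each $a^j$ in (3.2). The lists used above can therefore begin with $\delta_{\bar x}$, and their arcs converge to $\bar x$. Moreover, (3.3) gives
$$a(\bar x)\le a'(\bar x)\le\Phi(\bar x)\le E\,v\cdot\bar z=a(\bar x).$$
Hence $a-a'$ vanishes at $\bar x$, and the second assertion of Theorem 3 suffices.

For the converse, let $C_2$ be bounded. If $b\in N$ and $b(\bar x)=0$, the cost $-b$ is minimized at a pair with first component $\bar x$. So $b$ has a certificate, and (A) holds for the arcs converging to $\bar x$.

Now take an integrable selection $(a_s,v(s))$ of tight cuts along an inner arc converging to $\bar x$. By compactness of $C_2$, the function $Q(s,\cdot,v(s))$ is closed, proper and convex on $G$, so it is the supremum of its affine minorants. These define cuts, and tightness gives $a_s(\bar x)\ge Q(s,\bar x,v(s))$. Select a minimizer $\bar z(s)\in\Gamma(s,\bar x)$ in (3.1), and let $a$ extend $Ea_s$. The cost $-a(x)+E\,v\cdot z$ is nonnegative on the feasible set and vanishes at $(\bar x,\bar z)$. Thus $(a,v)$ has a certificate, and the necessity argument above yields (B) for this arc. ∎

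## 4. Analysis of the conditions

We first recover the theorem of [1] in a stronger form. Partition the second-stage constraints into two groups, $I$ and $J$. Define $r_I$, $r_J$ and $\Gamma_I$ like $r_2$ and $\Gamma$, using only the indicated group.

**THEOREM 5.** *Consider the following assumptions.*

(a) *Every affine function that is nonpositive on $K_1$ belongs to $M_1$.*

(b) *There is a number $H$ such that, for almost every $s$, one has $\operatorname{dist}(z,\Gamma_I(s,x))\le Hr_I(s,x,z)$ whenever $z\in C_2$ and $\Gamma_I(s,x)\ne\emptyset$.*

(c) *Some feasible $(\hat x,\hat z)$ satisfies the constraints in $J$ with a margin $\varepsilon>0$, almost surely.*

(d) *For each $x\in\operatorname{ri}K_1$, some $z\in\mathcal Z$ satisfies the constraints in $I$ almost surely and makes the constraint functions in $J$ singularly nonpositive.*

*Assumptions* (b) *and* (c) *imply* (B). *All four together imply that the constraints are qualified.*

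Assumption (a) holds if the first-stage constraints have a Slater point in $C_1$, or if they are affine and $C_1$ is polyhedral. Taking $I=\emptyset$ therefore gives [1, Thm. 1]. By Hoffman's theorem [17], (b) also holds if $C_2$ is polyhedral and $f_{2i}=w_i\cdot z+g_i(s,x)$ for $i\in I$, with nonrandom $w_i$. This includes linear equations with a fixed recourse matrix.

*Proof.* Assume (b) and (c). Moving toward another feasible pair and decreasing $\varepsilon$, we can suppose that $\hat x\in U$. Let $(a,v)$ be a cut for $s$ with $\|a\|+|v|\le1$. Outside a null set of scenarios, the constants $c_1,c_2$ below depend neither on $s$ nor on the cut.

Slater's multiplier theorem gives $y_j\ge0$ such that
$$a(x)-v\cdot z\le\sum_{j\in J}y_jf_{2j}(s,x,z)\qquad(x\in U,\ z\in\Gamma_I(s,x)). \tag{4.1}$$
Evaluating at $(\hat x,\hat z(s))$ yields $\varepsilon\sum y_j\le v\cdot\hat z(s)-a(\hat x)\le c_1$.

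By the sandwich, some affine $\ell$ majorizes the left side of (4.1) on the indicated set and minorizes the right side everywhere. It is at least $-c_1$ at $(\hat x,\hat z(s))$. It is at most $c_2$ on the unit ball about that point, because the constraint functions are uniformly bounded above on bounded sets. Hence $|\nabla\ell|\le c_1+c_2$. For $x\in U$ and $z\in C_2$, projection of $z$ on $\Gamma_I(s,x)$ now gives
$$a(x)-v\cdot z\le\ell(x,z)+(1+c_1+c_2)Hr_I\le\big[c_1/\varepsilon+(1+c_1+c_2)H\big]r_2.$$
This proves (B).

Assume also (a) and (d). If $J=\emptyset$, then $\operatorname{ri}K_1\subset K$, so $N=M_1$ and (A) holds. Theorem 1 settles this case. In particular, for general $J$, the *reduced system* obtained by deleting the constraints in $J$ is qualified. Denote its feasible set by $\Omega$.

Let $J\ne\emptyset$ and $b\in N$. The nonnegative cone of $\mathcal L^\infty$ has interior points, so (c) and the multiplier theorem in normed spaces [18, §8.3] give a positive continuous functional $\mu$ on $\mathcal L^\infty$ with
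$$b(x)\le\mu\big(r_J(\cdot,x,z(\cdot))\big)\quad\text{on }\Omega. \tag{4.2}$$
Put $\lambda=\mu(1_A)/\sigma(A)$ on each atom $A$, and $\lambda=0$ elsewhere. Then $E\lambda\le\mu(1)<\infty$.

Any $x\in\operatorname{ri}K_1$ can be written as $(1-t)x'+t\hat x$, with $x'\in\operatorname{ri}K_1$ and $0<t<1$. Take $z'$ for $x'$ as in (d), and put $z^\circ=(1-t)z'+t\hat z$. Then $(x,z^\circ)\in\Omega$, and $r_J(\cdot,x,z^\circ(\cdot))$ vanishes outside a finite union $T$ of atoms. Given $(x,z)\in\Omega$, apply (4.2) to the recourse equal to $z$ on $T$ and to $z^\circ$ elsewhere. This gives
$$b(x)\le E\lambda(s)r_J(s,x,z(s)).$$
By convexity, the inequality extends to all of $\Omega$.

The admissible cost $-b+E\lambda r_J$ thus has a nonnegative infimum for the reduced system. A dual solution for that system, together with $\lambda$, provides a certificate for $b$. Theorem 3 gives (A), and Theorem 1 applies. ∎

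For linear constraints with a random recourse matrix, the exact criterion can be stated without cuts. When $\Gamma(s,x)\ne\emptyset$, let $H(s,x)$ be the *Hoffman constant*, the least $H\ge0$ such that
$$\operatorname{dist}(z,\Gamma(s,x))\le Hr_2(s,x,z)\quad\text{for all }z\in C_2.$$

**THEOREM 6.** *Suppose that the constraint functions are affine, that $C_1$ and $C_2$ are polyhedral, that $K_1$ and $C_2$ are bounded, and that $K_1\subset\operatorname{int}K_2$. For each arc $\xi$ in $K_1$ that spans $\operatorname{aff}K_1$, the limit*
$$H_\xi(s)=\lim_{\tau\downarrow0}H(s,\xi(\tau))$$
*exists and is finite almost surely. The constraints are qualified if and only if every such $H_\xi$ is essentially bounded.*

*Proof.* Here $K=K_1$, and Farkas's lemma gives $N=M_1$. So (A) holds. Since $K_1$ is polyhedral, the inner arcs are exactly those in the statement. Choose a polytope $P_0\subset K_2$ with $K_1\subset\operatorname{int}P_0$. Almost surely, $\Gamma(s,\cdot)$ is nonempty throughout $P_0$. Fix such an $s$ and an inner arc $\xi$.

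The system defining $\Gamma(s,x)$ has finitely many basic solutions, each affine in $x$. The set $\Gamma(s,x)$ is the convex hull of the feasible ones. Consider the finitely many affine functions of $x$ given by the constraints of $K_1$ and by the slacks at the basic solutions. Let $O$ be the set of points of $G$ where each of them has the same sign as along $\xi$. Because $\xi$ spans $G$, the convex set $O$ is open in $G$. It lies in $U$ and contains $\xi(\tau)$ for small $\tau$.

The same basic solutions are feasible at all points of $O$. Thus the convex function $Q(s,\cdot,v)$ is also concave on $O$, and agrees there with an affine function $a_v$. By convexity, $a_v\le Q(s,\cdot,v)$ on $G$. Every cut $(a,v)$ has $a\le a_v$ on $O$. Therefore the tight cuts are the pairs $(a_v,v)$.

For $\lambda\ge0$, the function
$$\psi(x)=\min_{z\in C_2}\{v\cdot z+\lambda r_2(s,x,z)\}-a_v(x)$$
is convex on $G$ and nonpositive on $O$. If it is nonnegative at one point of $O$, it vanishes on $O$ and is nonnegative on all of $G$. So, for any one $x\in O$, the inequality $\pi(s,a_v,v)\le\lambda$ is equivalent to
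$$Q(s,x,v)-v\cdot z\le\lambda r_2(s,x,z)\quad\text{for all }z\in C_2.$$
The maximum of the left side over $|v|\le1$ is $\operatorname{dist}(z,\Gamma(s,x))$. Consequently
$$H(s,x)=\sup_{|v|\le1}\pi(s,a_v,v)\qquad(x\in O). \tag{4.3}$$
The limit $H_\xi(s)$ therefore exists and equals (4.3). It is measurable, and it is finite by Hoffman's theorem.

Finally, let $\rho$ bound the norms of the points of $C_2$. Then $a_v\le\rho|v|$ on $P_0\cap G$, and $a_v\ge-\rho|v|$ at a point of $K_1$. Since $K_1\subset\operatorname{int}P_0$, it follows that $\|a_v\|\le c|v|$, with $c$ independent of $s$. By (4.3), condition (B) for $\xi$ says that $H_\xi$ is essentially bounded outside finitely many atoms. For a finite measurable function, this is the same as essential boundedness. ∎

The first two examples show that the arcs cannot be replaced by simpler tests. In both, $S=(0,1)$ with Lebesgue measure is partitioned into intervals $S_k$ of length $1/(k(k+1))$, $k\ge1$. We take $C_1=K_1=[-1,1]^n$ and $C_2=[-4,4]$, and put
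$$\phi_k(x)=\max\Big\{x_1-\frac1k,\ x_2-\frac{x_1}k,\ \dots,\ x_n-\frac{x_{n-1}}k,\ -x_n\Big\},\qquad\Delta_k=\{x\mid\phi_k(x)<0\}.$$

*Example 1.* On $S_k$, impose
$$-z/k\le0,\qquad\phi_k(x)-z\le0, \tag{4.4}$$
the second being written as $n+1$ affine inequalities. The recourse $z=4$ is feasible for all $x$ near $C_1$, so Theorem 6 applies. For $s\in S_k$ and $x\in C_1$, we have $H(s,x)=k$ if $x\in\Delta_k$, and $H(s,x)=1$ otherwise.

The arc $\xi(\tau)=(\tau,\tau^2,\dots,\tau^n)$ lies in $\Delta_k$ when $\tau<1/k$. Thus $H_\xi=k$ on $S_k$, and the constraints are not qualified.

This failure is invisible in every hyperplane. Put $x_0=1$. On $\Delta_k$ we have $0<x_i\le x_j/k$ for $i>j$. Hence, for large $k$, a nonzero affine function $\sum_{j=0}^nc_jx_j$ has on $\Delta_k$ the sign of its first nonzero coefficient. A proper affine subspace therefore meets only finitely many $\Delta_k$. If $C_1$ is replaced by a nonempty intersection with such a subspace, then $H$ is uniformly bounded and the constraints become qualified. In particular, $H(\cdot,x)$ is bounded for each fixed $x$.

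*Example 2.* Replace $\phi_k(x)$ in (4.4) by $\phi_k(x_1-1/k,x_2,\dots,x_n)$. Theorem 6 again applies. Now $H=k$ on a translate of $\Delta_k$ contained in $\{1/k<x_1<2/k\}$, and $H=1$ elsewhere. An arc in $C_1$ has a limit $\bar x$, and it can stay in the $k$th translate only if $1/k\le\bar x_1\le2/k$. This happens for finitely many $k$, so every $H_\xi$ is bounded. The constraints are qualified.

They are not strictly feasible, however, since $-z/k\ge-4/k$. The cone generated by the feasible right-hand sides in $\mathcal L^\infty$ contains the constant vector $(1,\dots,1)$ but not its negative, so it is not a subspace. There is also no Hoffman bound uniform in $s$ on any neighborhood of $x=0$. Thus neither a generalized Slater condition of this kind nor a uniform error bound is necessary.

*Example 3.* Let $C_1=K_1=R$ and $C_2=[0,\infty)$, and let $d$ be a bounded random variable with essential supremum $d^*$. Impose $z=x-d(s)$ as two inequalities. Then $K=[d^*,\infty)$, and both hypotheses of [1] fail when $\sigma$ is nonatomic. Condition (B) holds by Theorem 5, with $J=\emptyset$.

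The cone $N$ is generated by $-1$ and $d^*-x$. The cone $M(s)$ is generated by $-1$ and $d(s)-x$, and $M_1$ by $-1$. The only arcs that can violate (A) are those that tend to $d^*$ from below. Hence the constraints are qualified exactly when $d=d^*$ with positive probability.

## 5. Conclusion

In the two-stage model of [1], there are exactly two obstructions to dual attainment under all admissible costs. An arc may be separated from the feasible first-stage decisions without being cut off by the first-stage constraints or by a set of scenarios of positive probability. Alternatively, the cuts that are tight along an inner arc may fail to satisfy the price bounds in (B). Strict feasibility excludes the second obstruction, and together with the recourse condition of [1] it excludes the first. Theorem 1 shows that nothing else has to be excluded.

The proof uses the finite dimension of the first stage in the decomposition (3.2). It does not give a corresponding criterion for three or more stages, where the intermediate decisions are themselves random.
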